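\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Zopt}{\mathcal{Z}^\star}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lrk}{lrk}
\DeclareMathOperator{\CC}{CCdim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
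\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Structured Prediction with Smooth Convex Surrogates:
Linear Calibration below the Rank of the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we show that every discrete loss has an infinitely differentiable convex
surrogate with a linear calibration function, in a dimension that we call the localized
rank of the loss. This quantity never exceeds the rank, and it can stay bounded while the
rank grows. The theory of Nowak-Vila, Bach and Rudi gives a quadratic calibration function
and the later construction of Cao et al.\ a linear one, but both need a dimension at least
equal to the rank. We also prove a topological lower bound that matches our construction
on several problems. For $k$-class classification with an abstention cost $\alpha$ such
that $1/(1-\alpha)$ is not an integer, the least dimension of a calibrated convex
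surrogate is exactly $\min\{k-1,2\lfloor 1/(1-\alpha)\rfloor\}$. In particular, two
dimensions suffice when $\alpha<1/2$, where the best known surrogate used
$\lceil\log_2k\rceil$ and was not smooth. We further obtain dimension $4b$ for the Hamming
loss with at most $b$ active labels, and dimension $4$ for the tree-distance loss on any
hierarchy.
\end{abstract}

\section{Introduction}

Many learning tasks ask for a prediction in a large finite set $\calZ$, such as a class, a
set of tags or a node of a taxonomy, and score it against an observed label $y\in\calY$
with a loss $L(z,y)$. Since this loss is hard to optimize, one usually learns a function
with values in $\R^D$ by minimizing a convex surrogate, and then decodes its values into
$\calZ$. Two quantities describe such a method. The \emph{calibration function} $\zeta$
converts a guarantee on the surrogate into a guarantee on $L$ \cite{bartlett,osokin}. The
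\emph{dimension} $D$ is the number of real functions that have to be learned \cite{ccdim}.

Nowak-Vila, Bach and Rudi \cite{nbr} developed a general theory of smooth convex surrogates
that estimate the Bayes risk of every output. Their main result expresses $\zeta$ through a
Bregman divergence, and shows that it has order $\eps^2$ for regular potentials. The
dimension of these surrogates is at least the rank of $L$. The exponent has since been
improved. Frongillo and Waggoner \cite{fw} proved that calibrated polyhedral surrogates,
which are not smooth, have a linear calibration function. Cao, Bao, Feng and An \cite{cao}
obtained a linear calibration function with a smooth convex surrogate for every discrete
loss, and Mohri and Zhong \cite{mz} gave smooth constructions based on pairwise margins
between output scores. The general upper bound on the dimension, however, has remained the
rank \cite{ccdim,cao,zhang}. Smaller dimensions are known for particular losses, the best
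known example being the polyhedral surrogate of dimension $\lceil\log_2k\rceil$ for
$k$-class classification with an abstention cost $\alpha\le1/2$ \cite{bep}.

In this paper we obtain smoothness and linear calibration below the rank, by a construction
that applies to every discrete loss. It has two ingredients. The first, presented in
Sec.~\ref{sec:framework}, is \emph{localization}: a few coordinates narrow the candidates
down to a shortlist, and the others choose within the shortlist, so that only the rank of
the shortlists matters. Both steps are carried out by one jointly convex polyhedral loss.
The second is \emph{smoothing}: we show that any polyhedral loss can be made $C^\infty$ in
the same dimension, with an arbitrarily small relative loss in calibration.

Sec.~\ref{sec:analysis} combines them into our main result (Thm.~\ref{th:main}). There we
also bound the dimension of all convex surrogates from below with the Borsuk--Ulam theorem
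(Thm.~\ref{th:bu}). For non-degenerate losses, our dimension is at most twice that of any
calibrated convex surrogate with unique minimizers (Thm.~\ref{th:double}).

Finally, Sec.~\ref{sec:problems} treats the problems of Table~\ref{tab:summary}. For
abstention we determine the optimal dimension for all costs outside a discrete set. This
includes the range $\alpha>1/2$, which was left open in \cite{bep}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Rank, needed in \cite{nbr,cao} & This paper & Lower bound\\
\midrule
Abstention, $\alpha<1/2$ & $k-1$ & $2$ & $2$\\
Abstention, $\alpha=1/2$ & $k-1$ & $4$ & $2$\\
Abstention, $\frac1{1-\alpha}\notin\mathbb N$ & $k-1$ &
  $2\lfloor\frac1{1-\alpha}\rfloor$ & $2\lfloor\frac1{1-\alpha}\rfloor$\\
Hamming, at most $b$ of $k$ labels active & $k$ & $4b$ & $4b-2$\\
Tree distance, $k$ nodes & $k-1$ & $4$ & --\\
\bottomrule
\end{tabular}
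\caption{Surrogate dimensions for large $k$. Our surrogates are $C^\infty$, convex and
linearly calibrated. The lower bounds apply to all calibrated convex surrogates.}
\label{tab:summary}
\end{table}

\section{Setting}\label{sec:setting}

\subsection{Supervised Learning with Surrogates}

We mostly follow the notation of \cite{nbr}. The sets $\calY$ and $\calZ$ are finite,
$L:\calZ\times\calY\to\R$ is the loss, and $L_z=L(z,\cdot)\in\R^\calY$. Let $\Delta$ be the
set of distributions on $\calY$. For $q\in\Delta$ put
\[
\ell(z,q)=\E_{Y\sim q}L(z,Y),\qquad
\delta\ell(z,q)=\ell(z,q)-\min_{z'}\ell(z',q),
\]
and let $\Zopt(q)=\{z:\delta\ell(z,q)=0\}$ be the set of optimal outputs.

A \emph{surrogate method} of dimension $D$ consists of a convex set $\calV\subseteq\R^D$, a
loss $S:\calV\times\calY\to\R$ that is bounded below, and a decoding $d:\calV\to\calZ$. We
write $s(v,q)=\E_{Y\sim q}S(v,Y)$ and $\delta s(v,q)=s(v,q)-\inf_{v'}s(v',q)$. For an
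auxiliary loss $P$, the same two quantities are written $P(v,q)$ and $\delta P(v,q)$.
Convexity, smoothness and coercivity always refer to the first argument. A loss is
\emph{polyhedral} if, for each $y$, it is a maximum of finitely many affine functions. The
norm $\|\cdot\|$ is Euclidean, and $[k]=\{1,\dots,k\}$.

The calibration function of the method is
\[
\zeta(\eps)=\inf\{\delta s(v,q):\ v\in\calV,\ q\in\Delta,\ \delta\ell(d(v),q)\ge\eps\}.
\]
The method is \emph{calibrated} if $\zeta(\eps)>0$ for all $\eps>0$. The \emph{convex
calibration dimension} $\CC(L)$ is the least dimension of a calibrated method with a convex
surrogate \cite{ccdim}.\footnote{The definition in \cite{ccdim} asks for a positive gap
separately for each $q$. Our upper bounds on $\CC$ give the uniform property and our lower
bounds use only the pointwise one, so they hold under both definitions.}

Given a distribution on $\calX\times\calY$, the risks of $f:\calX\to\calZ$ and
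$g:\calX\to\calV$ are $\mathcal E(f)=\E L(f(X),Y)$ and $\mathcal R(g)=\E S(g(X),Y)$. Their
infima over measurable functions are $\mathcal E^\star$ and $\mathcal R^\star$.

\subsection{Affine Decompositions and Rank}

For $A\subseteq\calZ$, let $E_A$ be the span of the differences $L_z-L_{z'}$, with
$z,z'\in A$, in the space $\R^\calY/\R\mathbf 1$ of functions modulo constants. The
\emph{rank} of $A$ is $\rk(A)=\dim E_A$, and the rank of the loss is $\rk(\calZ)$.

The theory of \cite{nbr} starts from a decomposition
$L(z,y)=\langle\psi(z),\phi(y)\rangle+c$ and its marginal polytope
$\calM=\operatorname{hull}\phi(\calY)$. It covers the $\phi$-calibrated surrogates, for
which $\delta s(v,q)=D_h(\E_q\phi(Y),t^{-1}(v))$ with a Bregman divergence $D_h$ and a
continuous invertible link $t$. For these, $\zeta$ is a minimum of Bregman divergences
between explicit sets \cite[Thm.~4.3]{nbr}, and
\begin{equation}\label{eq:source}
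\zeta(\eps)\ge\frac{\eps^2}{8\beta\max_z\|\psi(z)\|_*^2},\qquad\qquad\zeta(\eps)=O(\eps^2).
\end{equation}
The first bound holds if $h$ is $(1/\beta)$-strongly convex for a norm with dual
$\|\cdot\|_*$, and the second if $h$ is twice differentiable
\cite[Thms.~4.4 and~4.5]{nbr}. The link maps $\calM$ continuously and injectively into
$\calV$, so
\[
D\ \ge\ \dim\calM\ \ge\ \rk(\calZ).
\]
The surrogates of \cite{cao} replace $\eps^2$ by $\eps$. They are defined on the space of
such a decomposition (with $c$ allowed to depend on $y$), so they too have
$D\ge\rk(\calZ)$.

\section{Surrogate Framework}\label{sec:framework}

\subsection{Locators and Localized Rank}

An affine decomposition of $L$ compares all pairs of outputs. To predict well, it is enough
to compare the outputs that remain plausible once $q$ is roughly known.

\begin{definition}[Locator and shortlists]
A locator of dimension $m\ge0$ is a continuous convex loss $R:U\times\calY\to\R$ on a
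compact box $U\subset\R^m$. Its shortlist at $u\in U$ is
\[
A(u)=\bigcup\big\{\Zopt(q):\ q\in\Delta,\ u\text{ minimizes }R(\cdot,q)\text{ on }U\big\}.
\]
\end{definition}

\begin{definition}[Localized rank]
The localized rank $\lrk(L)$ is the minimum of $m+\max_{u\in U}\rk(A(u))$ over all
locators.
\end{definition}

A locator need not be calibrated, smooth or strictly convex. Taking $m=0$ shows that
\[
\lrk(L)\le\rk(\calZ).
\]

\begin{example}[The median as a locator]\label{ex:median}
In classification with abstention, $\calY=[k]$ and $\calZ=[k]\cup\{\bot\}$, with
$L(j,y)=1(j\ne y)$ and $L(\bot,y)=\alpha\in(0,1)$. The rank is $k-1$. Let $\alpha<1/2$ and
$R(u,y)=|u-y|$ on $U=[1,k]$. A class $j$ can be optimal only if $q_j\ge1-\alpha>1/2$, and
then $j$ is the unique median of $q$. Every shortlist is therefore contained in a set
$\{j,\bot\}$, and $\lrk(L)\le2$ for all $k$.
\end{example}

\subsection{Localized Surrogates}\label{sec:construction}

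Fix a locator whose shortlists have rank at most $r$. One could first learn $u$ and then
apply a surrogate adapted to $A(u)$. The difficulty is to make the resulting loss jointly
convex, because the second stage changes with $u$. We make the change with a maximum.

Take a fine net $u_1,\dots,u_N$ of $U$ and the affine functions
\[
a_i(u)=2\langle u,u_i\rangle-\|u_i\|^2=\|u\|^2-\|u-u_i\|^2 .
\]
As in the usual lifting of a Voronoi diagram, the largest $a_i(u)$ belongs to the net point
nearest to $u$. To each $u_i$ we attach a shortlist $A_i$, and a polyhedral loss $T_i$ on
$\R^r$ that chooses within $A_i$. All the $T_i$ represent an output $z$ by the same point
$\psi(z)$. For $v=(u,w)\in\R^m\times\R^r$, the \emph{localized surrogate} is
\begin{equation}\label{eq:P}
P(v,y)=\lambda\widetilde R(u,y)+K\dist_1(u,U)
+\max_{1\le i\le N}\big\{\Lambda a_i(u)+T_i(w,y)\big\}.
\end{equation}
Here $\widetilde R$ is a polyhedral approximation of $R$, and $\dist_1$ is the $\ell_1$
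distance. The weight $\Lambda$ is chosen so that only nearby net points matter. Then
$\lambda$ is chosen so that the locator controls $u$, and $K$ so that the optimal $u$ stays
in $U$. The precise choices are in Appendix~\ref{app:local}.

\begin{tcolorbox}[colframe=black!25,colback=black!2]
\textbf{Summary.} The $m$ coordinates $u$ find a shortlist and the $r$ coordinates $w$
choose within it. Learning minimizes a single convex loss, obtained by averaging
\eqref{eq:P} over a small ball. Inference reads a distribution on at most $r+1$ outputs
from the learned point and returns its most likely element.
\end{tcolorbox}

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Linear Calibration in the Localized Rank}

We call $(S,d)$ a \emph{smooth linear method} of dimension $D$ if the following hold.
\begin{itemize}
\item[-] The domain is $\calV=\R^D$ and the decoding $d$ is Borel.
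\item[-] Each $S(\cdot,y)$ is convex, coercive, $C^\infty$ and $1$-Lipschitz, with a
$1$-Lipschitz gradient.
\item[-] The calibration function satisfies $\zeta(\eps)\ge\eps$ for all $\eps\ge0$.
\end{itemize}

\begin{theorem}[Main result]\label{th:main}
Every discrete loss $L$ has a smooth linear method of dimension $\lrk(L)$. In particular
$\CC(L)\le\lrk(L)$, and for every data distribution and every measurable
$g:\calX\to\R^{\lrk(L)}$,
\begin{equation}\label{eq:risk}
\mathcal E(d\circ g)-\mathcal E^\star\ \le\ \mathcal R(g)-\mathcal R^\star .
\end{equation}
\end{theorem}

Compared with \eqref{eq:source}, this improves both the exponent and the dimension. The
locator of dimension $m=0$ gives a $C^\infty$ version of the existence theorem of
\cite{cao}, and Example~\ref{ex:median} shows that the gain in dimension over that theorem
is unbounded. The proof rests on the next two results, proved in
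Appendices~\ref{app:local} and~\ref{app:smooth}.

\begin{theorem}[Localization]\label{th:local}
Suppose that $L$ has a locator of dimension $m$ whose shortlists have rank at most $r$.
There are a coercive polyhedral loss $P$ on $\R^{m+r}$ of the form \eqref{eq:P} and, for
each $v$, a distribution $\pi(v)$ supported on at most $r+1$ outputs, such that
\begin{equation}\label{eq:local}
\delta P(v,q)\ \ge\ \sum_{z\in\calZ}\pi_z(v)\,\delta\ell(z,q)
\qquad\forall v\in\R^{m+r},\ \forall q\in\Delta .
\end{equation}
\end{theorem}

\begin{theorem}[Smoothing]\label{th:smooth}
Let $P$ be a polyhedral loss on $\R^D$ that is bounded below, and let $\theta\in(0,1)$. For
every sufficiently small $\sigma>0$ there is a map $v\mapsto\bar v$ of $\R^D$ with the
following property. If $\xi$ is a random vector with $\|\xi\|\le\sigma$ and
$S(v,y)=\E P(v+\xi,y)$, then
\[
\delta s(v,q)\ \ge\ (1-\theta)\,\delta P(\bar v,q)
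\qquad\forall v\in\R^D,\ \forall q\in\Delta .
\]
\end{theorem}

Uniform closeness of $S$ and $P$ would only give such a bound up to an additive error of
order $\sigma$, which does not even imply consistency. Thm.~\ref{th:smooth} has no additive
error. Together with the known linear bound for polyhedral losses \cite{fw,embedding}, it
shows that these losses have no advantage in dimension over smooth ones.

\begin{corollary}[From polyhedral to smooth]\label{cor:poly}
Let $P$ be a coercive polyhedral loss on $\R^D$ that is Fisher consistent, meaning that
some $d_0:\R^D\to\calZ$ satisfies $d_0(v)\in\Zopt(q)$ whenever $v$ minimizes $P(\cdot,q)$.
Then $L$ has a smooth linear method of dimension $D$.
\end{corollary}

For $D=1$, calibrated differentiable surrogates were constructed by Khurana et al.\
\cite{khurana}. We also record the standard fact that the exponent cannot be lowered
further.

\begin{proposition}[Linear upper bound]\label{prop:upper}
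If no output is optimal for every $q$, then every surrogate method has
$\zeta(\eps)=O(\eps)$ as $\eps\to0$.
\end{proposition}

\begin{remark}[On the constants]
The constants $1$ in Thm.~\ref{th:main} are obtained by rescaling, and their cost appears in
the norm of the minimizers. Some cost is unavoidable in low dimension. For the abstention
loss and any smooth linear method, minimizers of the $k$ functions $S(\cdot,y)$ are at
mutual distance at least $1$. By comparing volumes, one of them has norm at least
$(k^{1/D}-1)/2$. We therefore make no claim on sample complexity. The net in \eqref{eq:P}
may also be large, and unlike the surrogates of \cite{nbr,cao}, ours need not estimate
$\E_q\phi(Y)$.
\end{remark}

\subsection{Optimality of the Dimension}

The existing lower bounds on $\CC$ look for a large affine set of distributions with a
common optimal output \cite{ccdim,flats}. The next bound uses the global arrangement of the
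optimal outputs. Let $\mathbb S^D$ be the unit sphere of $\R^{D+1}$.

\begin{theorem}[Antipodal lower bound]\label{th:bu}
Suppose that a continuous map $x\mapsto q(x)$ from $\mathbb S^D$ to $\Delta$ satisfies
$\Zopt(q(x))\cap\Zopt(q(-x))=\varnothing$ for all $x$. Then $\CC(L)\ge D+1$.
\end{theorem}

We can also compare $\lrk(L)$ with every convex surrogate that has unique minimizers.
Uniqueness is a standing assumption in \cite{nbr}. Here no link function or Bregman
representation is required.

\begin{theorem}[Comparison with other surrogates]\label{th:double}
Assume that each output is the only optimal one for some $q$, and that
$\max_{q\in\Delta}\rk(\Zopt(q))$ is attained at a distribution of full support. Let $S$ be a
calibrated convex surrogate on $\R^D$ such that every $s(\cdot,q)$ has exactly one
minimizer. Then $\lrk(L)\le2D$.
\end{theorem}

Whatever its calibration function, such a surrogate can thus be replaced by a smooth linear
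method of at most twice the dimension. The first assumption excludes redundant outputs, and
the second holds for Lebesgue-almost every loss matrix. The proofs are in
Appendix~\ref{app:lower}.

The localized rank is not optimal for every loss. For $L(z,y)=|z-y|$ on $[k]$, all outputs
are optimal under the uniform distribution on $\{1,k\}$. Hence $\lrk(L)=k-1$, while
Cor.~\ref{cor:poly} gives dimension one. We do not know whether a smooth linear method of
dimension $O(\CC(L))$ always exists.

\section{Analysis of Specific Problems}\label{sec:problems}

We now apply the theory with quantiles as locators. They serve here for the same reason as
in the search for frequent items in a list: a heavy atom must contain one of a few equally
spaced quantiles. The proofs are in Appendices~\ref{app:threshold} and~\ref{app:tree}.

\paragraph{Classification with Abstention.}
Consider the loss of Example~\ref{ex:median}. Ramaswamy, Tewari and Agarwal \cite{bep} gave
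a polyhedral surrogate of dimension $\lceil\log_2k\rceil$ for $\alpha\le1/2$. For
$\alpha>1/2$ we know of no earlier bound below $k-1$.

\begin{theorem}[Abstention]\label{th:abstain}
Let $k\ge2$, $\alpha\in(0,1)$ and $\nu=1/(1-\alpha)$. Then
\[
\min\{k-1,\,2\lceil\nu\rceil-2\}\ \le\ \CC(L)\ \le\ \lrk(L)\ \le\
\min\{k-1,\,2\lfloor\nu\rfloor\}.
\]
If $\nu$ is not an integer, all four quantities are equal.
\end{theorem}

When $\nu$ is an integer, a gap of at most two remains. For $\alpha<1/2$ the surrogate can
be written explicitly, and the number of operations needed to evaluate it does not depend
on $k$.

\begin{proposition}[An explicit surrogate in the plane]\label{prop:explicit}
Let $\alpha<1/2$, and let $\Phi:\R\to\R$ be convex and $C^\infty$ with
$\Phi(x)=\max\{x,0\}$ for $|x|\ge1$. Put $\omega_y(u)=\Phi(u-8y)+\Phi(8y-u)$ and
\[
S((u,w),y)=\frac{2}{1-2\alpha}\,\omega_y(u)+\Phi\big(\omega_y(u)-w\big)+\alpha w .
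\]
Predict the class $j$ if $|u-8j|\le2$ and $w\le4$, and abstain if there is no such class.
Then $S$ is convex and $C^\infty$, and $\zeta(\eps)\ge\eps$ for every $k$.
\end{proposition}

A polyhedral loss $P$ \emph{embeds} $L$ if there are distinct points $v_z$ such that
$P(v_z,\cdot)=L_z$, and $v_z$ minimizes $P(\cdot,q)$ exactly when $z\in\Zopt(q)$. Embedding
is the standard way to design polyhedral surrogates \cite{embedding}, and its least
dimension is studied in \cite{embdim}. It cannot give Thm.~\ref{th:abstain}.

\begin{proposition}[Embeddings need more dimensions]\label{prop:embed}
For $\alpha=1/2$, every embedding of the abstention loss has dimension at least $\log_2k$.
Hence the embedding dimension is not bounded by any function of $\CC$.
\end{proposition}

\paragraph{Sparse Multilabel Classification.}
Let $\calZ$ be the set of subsets of $[k]$, and let $\calY$ consist of the subsets with at
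most $b$ elements, for an integer $b\ge1$. For $\tau\in(0,1)$ consider
\[
L(z,y)=\tau\,|z\setminus y|+(1-\tau)\,|y\setminus z| .
\]
At $\tau=1/2$ this is a multiple of the Hamming loss. The rank is $k$ for every $b$, so the
surrogates of \cite{nbr,cao} gain nothing in dimension from sparsity. Compressed sensing
uses $O(b\log k)$ regressions \cite{hsu}, but its guarantee has an error term that depends
on the sparsity of the conditional mean. We make no assumption on that mean.

\begin{theorem}[Sparse multilabel classification]\label{th:multilabel}
With $\nu=b/\tau$,
\[
\min\{k-1,\,2\lceil\nu\rceil-2\}\ \le\ \CC(L)\ \le\ \lrk(L)\ \le\ 2\lfloor\nu\rfloor .
\]
In particular, $\CC(L)=\lrk(L)=2\lfloor\nu\rfloor$ if $\nu$ is not an integer and
$k>2\lfloor\nu\rfloor$.
\end{theorem}

\paragraph{Hierarchical Classification.}
Let $\calY=\calZ$ be the nodes of a finite tree with positive edge lengths, and let $L$ be
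the distance in the tree. The surrogates of \cite{hierarchy} solve an abstention problem at
each level, so their dimension grows with the tree. Here the maximum in \eqref{eq:P} can be
used with a one-dimensional median as the second stage.

\begin{theorem}[Tree-distance loss]\label{th:tree}
For every tree, the tree-distance loss has a smooth linear method of dimension $4$.
\end{theorem}

\newpage
\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{A.}] \emph{Localized Surrogates}
\item[\textbf{B.}] \emph{Smoothing and Linear Calibration}
\item[\textbf{C.}] \emph{Optimality of the Dimension}
\item[\textbf{D.}] \emph{Abstention and Sparse Multilabel Classification}
\item[\textbf{E.}] \emph{Hierarchical Classification}
\end{itemize}

\section{Localized Surrogates}\label{app:local}

In this section we prove Thm.~\ref{th:local}. We first show that shortlists are stable
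under small errors of the locator, then build the losses $T_i$, and finally choose the
constants in \eqref{eq:P}.

For $\gamma>0$ and $u\in U$, let $A_\gamma(u)$ be the union of the sets $\Zopt(q)$ over all
$q$ for which some $u'\in U$ satisfies $\|u'-u\|\le\gamma$ and $\delta R(u',q)\le\gamma$.

\begin{lemma}[Stability of shortlists]\label{lem:stable}
There is $\gamma>0$ such that every $A_\gamma(u)$, $u\in U$, is contained in a nonempty
shortlist.
\end{lemma}
\begin{proof}
Suppose not, and choose a counterexample $u^{(j)}$ for each $\gamma=1/j$. Along a
subsequence, $u^{(j)}\to\bar u\in U$ and $A_{1/j}(u^{(j)})$ is a fixed set $B$. This set is
nonempty, because nonempty shortlists exist. Let $z\in B$. There are $u'_j\to\bar u$ and
$q_j$ with $z\in\Zopt(q_j)$ and $\delta R(u'_j,q_j)\le1/j$. Let $q$ be a limit point of the
$q_j$. The functions $\delta\ell(z,\cdot)$ and $\delta R$ are continuous, so $z\in\Zopt(q)$
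and $\delta R(\bar u,q)=0$. Hence $B\subseteq A(\bar u)$, a contradiction.
\end{proof}

For a single set of outputs, the loss in the next lemma is a form of the polyhedral
surrogate obtained by conjugating the Bayes risk \cite{duchi,fathony,maxmin,embedding}. What
we need in addition is one map $\psi$ that serves all the sets.

\begin{lemma}[Second-stage losses]\label{lem:second}
Let $A_1,\dots,A_N\subseteq\calZ$ be nonempty and of rank at most $r$. There are a map
$\psi:\calZ\to\R^r$, coercive polyhedral losses $T_i$ on $\R^r$, and distributions
$\pi^i(w)$ supported on at most $r+1$ outputs, such that for all $y\in\calY$,
\begin{align}
T_i(\psi(z),y)&\le L(z,y)&&\text{for }z\in A_i,\label{eq:Tup}\\
T_i(w,y)&\ge\textstyle\sum_z\pi^i_z(w)L(z,y)&&\text{for }w\in\R^r.\label{eq:Tlow}
\end{align}
\end{lemma}
\begin{proof}
Since $\dim E_{A_i}\le r$, the linear maps $\R^\calY/\R\mathbf 1\to\R^r$ that are not
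injective on $E_{A_i}$ form a null set. Choose a map $\Pi$ that is injective on every
$E_{A_i}$, and let $\psi(z)$ be the image under $\Pi$ of the class of $L_z$.

For each $i$, choose a linear map $W_i:\R^r\to\R^\calY$ such that $W_i\Pi e$ represents the
class $e$ for all $e\in E_{A_i}$. Write $(W_iw)_y=\langle w,\phi_i(y)\rangle$. The vectors
$L_z-W_i\psi(z)$, $z\in A_i$, agree modulo constants. So there are functions $b_i$ and $c_i$
with
\begin{equation}\label{eq:chart}
L(z,y)=\langle\psi(z),\phi_i(y)\rangle+b_i(z)+c_i(y),\qquad z\in A_i,\ y\in\calY .
\end{equation}
Let $M=1+\max_{i,y}\|\phi_i(y)\|_\infty$ and define
\[
T_i(w,y)=\langle w,\phi_i(y)\rangle+c_i(y)
+\min_{\pi}\Big\{\sum_z\pi_zb_i(z)+M\Big\|w-\sum_z\pi_z\psi(z)\Big\|_1\Big\},
\]
where $\pi$ ranges over the distributions on $A_i$. Partial minimization of a polyhedral
function over a polytope gives a polyhedral function, so $T_i$ is polyhedral. Taking for
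$\pi$ the point mass at $z$ gives \eqref{eq:Tup}.

The minimization does not involve $y$. Take a minimizer, and minimize $\sum_z\pi_zb_i(z)$
over the distributions with the same value of $\sum_z\pi_z\psi(z)$. This linear program has
$r+1$ equality constraints, so it has a solution $\pi^i(w)$ with at most $r+1$ nonzero
entries. That solution is again a minimizer. With $x=w-\sum_z\pi^i_z(w)\psi(z)$,
Eq.~\eqref{eq:chart} gives
\[
T_i(w,y)=\sum_z\pi^i_z(w)L(z,y)+\langle x,\phi_i(y)\rangle+M\|x\|_1
\ \ge\ \sum_z\pi^i_z(w)L(z,y)+\|x\|_1 .
\]
This proves \eqref{eq:Tlow} and coercivity.
\end{proof}

The proof below shows that the minimal risk of $P$ is the minimal risk of $L$ plus that of
another loss. A sum of this kind is also the source of the linear bound in \cite{cao}.

\begin{proof}[Proof of Thm.~\ref{th:local}]
\emph{Step 1: the constants.} Take $\gamma$ from Lemma~\ref{lem:stable}. Choose
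$u_1,\dots,u_N\in U$ so that each point of $U$ is within $\gamma/2$ of one of them. Let $A_i$
be a nonempty shortlist containing $A_\gamma(u_i)$, and apply Lemma~\ref{lem:second}. Put
$a=\max_ia_i$. Since $a_i(u)=\|u\|^2-\|u-u_i\|^2$,
\begin{equation}\label{eq:gap}
u\in U\ \text{ and }\ \|u-u_i\|>\gamma
\quad\Longrightarrow\quad a_i(u)\le a(u)-\tfrac34\gamma^2 .
\end{equation}
A continuous convex function on $U$ is the supremum of its affine minorants. By compactness
there is therefore a polyhedral loss $\widetilde R$ on $\R^m$ with
$|\widetilde R-R|\le\gamma/4$ on $U\times\calY$. Choose $\Lambda>0$ and then $\lambda>0$ with
\begin{equation}\label{eq:constants}
\tfrac34\Lambda\gamma^2\ge\max_{i,z,y}\{T_i(\psi(z),y)-L(z,y)\},\qquad
\tfrac12\lambda\gamma\ge\Lambda\big(\max_Ua-\min_Ua\big).
\end{equation}
Let $K$ exceed the $\ell_1$-Lipschitz constants of all the functions
$\lambda\widetilde R(\cdot,y)+\Lambda a$. Define $P$ by \eqref{eq:P}, which is polyhedral,
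and set
\[
F(u,y)=\lambda\widetilde R(u,y)+K\dist_1(u,U)+\Lambda a(u).
\]
By the choice of $K$, the loss $F$ is coercive and every minimizer of $F(\cdot,q)$ lies
in $U$.

\emph{Step 2: a lower bound at every point.} For $v=(u,w)$, let $i$ be the first index with
$a_i(u)=a(u)$, and put $\pi(v)=\pi^i(w)$. Keeping only this index in the maximum gives
$P(v,y)\ge F(u,y)+T_i(w,y)$. So $P$ is coercive, and by \eqref{eq:Tlow},
\begin{equation}\label{eq:Plow}
P(v,q)\ \ge\ F(u,q)+\sum_z\pi_z(v)\,\ell(z,q).
\end{equation}

\emph{Step 3: an upper bound on the minimum.} Fix $q$, an output $z^\star\in\Zopt(q)$ and a
minimizer $u^\star\in U$ of $F(\cdot,q)$. Let $u'$ minimize $R(\cdot,q)$ on $U$. From
$F(u^\star,q)\le F(u',q)$ and \eqref{eq:constants} we get
$\widetilde R(u^\star,q)\le\widetilde R(u',q)+\gamma/2$. Hence
$\delta R(u^\star,q)\le\gamma$. We claim that for all $i$ and $y$,
\[
\Lambda a_i(u^\star)+T_i(\psi(z^\star),y)\ \le\ \Lambda a(u^\star)+L(z^\star,y).
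\]
If $\|u^\star-u_i\|\le\gamma$, then $z^\star\in A_\gamma(u_i)\subseteq A_i$, and the claim
follows from \eqref{eq:Tup}. Otherwise it follows from \eqref{eq:gap} and
\eqref{eq:constants}. Evaluating $P$ at $(u^\star,\psi(z^\star))$ now gives
\[
\min_{v'}P(v',q)\ \le\ \min_{u''}F(u'',q)+\min_z\ell(z,q).
\]
Subtracting this from \eqref{eq:Plow} proves \eqref{eq:local}.
\end{proof}

\section{Smoothing and Linear Calibration}\label{app:smooth}

The proof of Thm.~\ref{th:smooth} uses the following fact. On any small ball, a polyhedral
loss looks like a cone, with an apex that does not depend on the label.

\begin{lemma}[Common apex]\label{lem:apex}
Let $P$ be a polyhedral loss on $\R^D$ and let $\theta\in(0,1)$. For every sufficiently
small $\sigma>0$ there is a map $v\mapsto\bar v$ such that, for all $v$, all $y$ and all
$\|\xi\|\le\sigma$, the function $P(\cdot,y)$ is affine on the segment from $\bar v$ to
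$\bar v+(v+\xi-\bar v)/\theta$.
\end{lemma}
\begin{proof}
Write each $P(\cdot,y)$ as a finite maximum of affine functions. Let $H_1,\dots,H_n$ be the
hyperplanes on which two of these functions, with the same $y$ and different gradients,
agree. If a segment lies in a closed half-space of each $H_j$, then the affine functions
keep their order along it, and every $P(\cdot,y)$ is affine on it.

There are $t_*>0$ and $C\ge1$ with the following property. If $t\le t_*$ and the hyperplanes
$H_j$, $j\in I$, are all within distance $t$ of a point $v$, then they have a common point
within distance $Ct$ of $v$. To see this, write their equations as $Bx=e$ with unit rows, so
that $\|Bv-e\|\le\sqrt n\,t$. If the system has no solution, then
$\|Bv-e\|\ge\dist(e,\operatorname{Im}B)>0$, which a small $t_*$ excludes. If it has a
solution, the one nearest to $v$ is at distance $\|B^\dagger(Bv-e)\|$, where $B^\dagger$ is
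the pseudo-inverse. There are finitely many sets $I$, so $t_*$ and $C$ can be chosen
uniformly.

Let $\kappa=C+(C+1)/\theta$, let $\sigma\le t_*\kappa^{-n}$, and put $t_i=\sigma\kappa^i$.
Fix $v$. One of the $n+1$ intervals $(t_i,t_{i+1}]$, $0\le i\le n$, contains none of the
numbers $\dist(v,H_j)$. Take the first such $i$, and let $I=\{j:\dist(v,H_j)\le t_i\}$. Let
$\bar v$ be the projection of $v$ on $\bigcap_{j\in I}H_j$, with $\bar v=v$ if $I$ is empty.
Since $t_i\le t_*$, this point exists and $\|\bar v-v\|\le Ct_i$.

The segment in the statement lies within distance $Ct_i+(C+1)t_i/\theta=t_{i+1}$ of $v$. It
therefore misses $H_j$ for $j\notin I$. For $j\in I$ it starts on $H_j$, so it lies in a
closed half-space of $H_j$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:smooth}]
Take $\bar v$ from Lemma~\ref{lem:apex}, and put $x=\bar v+(v+\xi-\bar v)/\theta$. Then
$v+\xi=(1-\theta)\bar v+\theta x$, and the lemma gives
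\[
P(v+\xi,y)=(1-\theta)P(\bar v,y)+\theta P(x,y).
\]
For an arbitrary $v'\in\R^D$, let $v''=v+(1-\theta)(v'-\bar v)$. This point does not depend
on $\xi$ or $y$. Since $v''+\xi=(1-\theta)v'+\theta x$, convexity gives
\[
P(v''+\xi,y)\le(1-\theta)P(v',y)+\theta P(x,y).
\]
Subtract the two displays and average over $\xi$ and $Y\sim q$:
\[
\delta s(v,q)\ \ge\ s(v,q)-s(v'',q)\ \ge\ (1-\theta)\big(P(\bar v,q)-P(v',q)\big).
\]
Taking the supremum over $v'$ completes the proof.
\end{proof}

\begin{lemma}[Normalization]\label{lem:normal}
Let $P$ be a coercive polyhedral loss on $\R^D$. Suppose that some decoding $d_P$ and some
$c>0$ satisfy $\delta P(v,q)\ge c\,\delta\ell(d_P(v),q)$ for all $v$ and $q$. Then $L$ has a
smooth linear method of dimension $D$.
\end{lemma}
\begin{proof}
Apply Thm.~\ref{th:smooth} with $\theta=1/2$ and a vector $\xi$ that has a $C^\infty$
density, and call the resulting loss $S_0$. Since $P$ is convex, coercive and Lipschitz,
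$S_0$ is convex, coercive and $C^\infty$, with bounded gradient and Hessian. For small
$\eta>0$, the loss $S(v,y)=(2/c)S_0(\eta v,y)$ is $1$-Lipschitz with a $1$-Lipschitz
gradient. By Thm.~\ref{th:smooth}, the closed sets
\[
V_z=\{v:\ \delta\ell(z,q)\le\delta s(v,q)\ \text{ for all }q\in\Delta\},\qquad z\in\calZ,
\]
cover $\R^D$. Order $\calZ$, and let $d(v)$ be the first $z$ with $v\in V_z$. This decoding
is Borel and gives $\zeta(\eps)\ge\eps$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:main}]
Apply Thm.~\ref{th:local} to a locator that attains $\lrk(L)$. As in \cite{cao}, let
$d_P(v)$ be an output of largest weight under $\pi(v)$. By \eqref{eq:local},
Lemma~\ref{lem:normal} applies with $c=1/(r+1)$. Finally, \eqref{eq:risk} follows by
integrating $\delta\ell(d(g(x)),q_x)\le\delta s(g(x),q_x)$, where $q_x$ is the law of $Y$
given $X=x$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:poly}]
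The hypothesis of Lemma~\ref{lem:normal} follows from \cite{fw,embedding}. We give a short
argument for completeness. The set of $x\in\R^\calY$ such that $x\ge P(v,\cdot)$ for some $v$
is a polyhedron with recession cone $\R_+^\calY$. Its vertices have the form $P(v_i,\cdot)$,
$i=1,\dots,n$. Each $P(v,\cdot)$ therefore dominates a convex combination of these vectors.
If $i$ has the largest weight in that combination, then
$\delta P(v,q)\ge\delta P(v_i,q)/n$ for all $q$. Set $d_P(v)=d_0(v_i)$.

The simplex is covered by the polytopes $Q_j=\{q:P(v_j,q)=\min_lP(v_l,q)\}$. On each $Q_j$,
the function $\delta P(v_i,\cdot)$ is affine and $\delta\ell(d_0(v_i),\cdot)$ is convex. By
Fisher consistency, the second vanishes wherever the first does. So some $c>0$ satisfies
$\delta P(v_i,q)\ge c\,\delta\ell(d_0(v_i),q)$ for all $i$ at the finitely many vertices of
the $Q_j$. By convexity, the inequality holds on all of $\Delta$.
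\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:upper}]
We may assume $S\ge0$. Some $q$ of full support has two optimal outputs with different loss
vectors. Otherwise the optimal loss vector would be locally constant on the relative
interior of $\Delta$, and one output would be optimal everywhere.

For each $z$ there are $q^z\in\Delta$ and $c_z>0$ with
$\delta\ell(z,(1-t)q+tq^z)\ge c_zt$ for $t\in[0,1]$. If $z\notin\Zopt(q)$, take $q^z=q$.
Otherwise pick $z'\in\Zopt(q)$ with $L_{z'}\ne L_z$. The vector $L_z-L_{z'}$ has mean zero
under $q$, so it has a positive entry, and we take for $q^z$ the point mass at that entry.

For $t\in(0,1]$, choose $v$ with $\delta s(v,q)\le t$. Since $q$ has full support,
$\max_yS(v,y)\le C$ for a constant $C$ independent of $t$. The function $\delta s(v,\cdot)$
is convex, so it is at most $(1+C)t$ at $(1-t)q+tq^{d(v)}$. Hence
$\zeta(t\min_zc_z)\le(1+C)t$.
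\end{proof}

\section{Optimality of the Dimension}\label{app:lower}

We use the Borsuk--Ulam theorem \cite{matousek}: every continuous $f:\mathbb S^D\to\R^D$
satisfies $f(x)=f(-x)$ for some $x$.

\begin{proof}[Proof of Thm.~\ref{th:bu}]
Suppose that $(S,d)$ is calibrated, with $S\ge0$ convex on a convex set
$\calV\subseteq\R^D$. Let $K_1\subseteq K_2\subseteq\cdots$ be nonempty compact convex sets
whose union is the relative interior of $\calV$. On that interior $S$ is continuous, and by
convexity $s(\cdot,q)$ has the same infimum there as on $\calV$. Let $t_j(q)$ minimize
$s(v,q)+\|v\|^2/j$ over $v\in K_j$. This minimizer is unique, so $t_j$ is continuous.

We claim that if $q_j\to q$ along a subsequence, then $v_j=t_j(q_j)$ satisfies
$\delta s(v_j,q)\to0$ along it. For $v$ in the relative interior and $j$ large,
$s(v_j,q_j)\le s(v,q_j)+\|v\|^2/j$. Hence $\limsup s(v_j,q_j)\le\inf_vs(v,q)$. Moreover
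$q_j\ge(1-o(1))q$ coordinatewise and $S\ge0$, so $(1-o(1))s(v_j,q)\le s(v_j,q_j)$. The claim
follows.

By the Borsuk--Ulam theorem, there is $x_j$ with $t_j(q(x_j))=t_j(q(-x_j))$. Call this common
point $v_j$, and pass to a subsequence with $x_j\to x$. By the claim, both
$\delta s(v_j,q(x))$ and $\delta s(v_j,q(-x))$ tend to zero. By calibration, $d(v_j)$ belongs
to $\Zopt(q(x))\cap\Zopt(q(-x))$ for large $j$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:double}]
\emph{Step 1: the sets $\Zopt(q)$ have rank at most $D$.} This is the bound of
\cite[Thm.~16]{ccdim}, which we derive from Thm.~\ref{th:bu}. By assumption it suffices to
treat a distribution $q$ of full support. Suppose $r=\rk(\Zopt(q))\ge1$, and identify
$E_{\Zopt(q)}$ with a subspace $E$ of $\mathbf 1^\perp$. For unit vectors $x\in E$, put
$q(x)=q+\eta x$, with $\eta>0$ so small that $q(x)\in\Delta$ and
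$\Zopt(q(x))\subseteq\Zopt(q)$. If $z$ were optimal for both $q(x)$ and $q(-x)$, then
$\langle L_{z'}-L_z,x\rangle=0$ for all $z'\in\Zopt(q)$. This would give $x\perp E$, which is
impossible. Thm.~\ref{th:bu} on the sphere $\mathbb S^{r-1}$ gives $D\ge r$.

\emph{Step 2: the minimizer $t(q)$ of $s(\cdot,q)$ is continuous in $q$.} On any sphere
centered at $t(q)$, the function $s(\cdot,q)$ is strictly larger than at the center. By
compactness, the same holds for $s(\cdot,q')$ when $q'$ is close to $q$. By convexity,
$t(q')$ then lies inside the sphere.

\emph{Step 3: if $t(q)=t(q')$, then $\Zopt(q)=\Zopt(q')$.} The argument is that of
\cite{khurana} for strongly convex surrogates. Let $z\in\Zopt(q)$, and let $q^z$ have $z$ as
its only optimal output. Then $z$ is the only optimal output for $q_\eta=(1-\eta)q+\eta q^z$
when $0<\eta\le1$. Calibration forces $d(t(q_\eta))=z$. As $\eta\to0$,
\[
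\zeta(\delta\ell(z,q'))\le\delta s(t(q_\eta),q')\longrightarrow\delta s(t(q),q')=0 .
\]
So $z\in\Zopt(q')$, and the reverse inclusion follows by symmetry.

Now restrict $S$ to a box containing the compact set $t(\Delta)$. This is a locator of
dimension $D$. By Step~3 its nonempty shortlists are sets $\Zopt(q)$, and by Step~1 they have
rank at most $D$.
\end{proof}

\paragraph{The second assumption is generic.} For almost every $L$, every matrix
$(L(z,y)-L(z_0,y))_{z\in A\setminus\{z_0\},\,y\in\calY'}$, with $z_0\in A\subseteq\calZ$ and
$\calY'\subseteq\calY$, has full rank. Take $A=\Zopt(q)$ and let $\calY'$ be the support of
$q$. The matrix annihilates $q$, so its rows are independent. Hence there is $x$ supported on
$\calY'$ such that $\mathbf 1+x$ is orthogonal to $L_z-L_{z_0}$ for all $z\in A$. For small
$\eta>0$, the normalization of $q+\eta(\mathbf 1+x)$ has full support and optimal set $A$.

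\section{Abstention and Sparse Multilabel Classification}\label{app:threshold}

\begin{proof}[Proof of Thms.~\ref{th:abstain} and~\ref{th:multilabel}]
We treat the two losses together. For abstention, identify the class $j$ with $\{j\}$ and
$\bot$ with $\varnothing$, and set $b=1$ and $\tau=1-\alpha$. In both problems $\nu=b/\tau$
and
\begin{equation}\label{eq:threshold}
L(z,y)=L(\varnothing,y)+\sum_{j\in z}\big(\tau-1(j\in y)\big).
\end{equation}
Let $\mu_j$ be the probability under $q$ that $j\in Y$. By \eqref{eq:threshold}, an optimal
output contains only labels with $\mu_j\ge\tau$. If some $\mu_j>\tau$, then $\varnothing$ is
not optimal.

\emph{Upper bound.} Let $\varrho_\beta(x)=\max\{\beta x,(\beta-1)x\}$ be the quantile loss.
Put $m=\lfloor\nu\rfloor$ and $\beta_i=i/(m+1)$, and consider the locator
\[
R(u,y)=\sum_{i=1}^m\sum_{j\in y}\varrho_{\beta_i}(j-u_i),\qquad u\in[1,k]^m .
\]
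Let $u$ minimize $R(\cdot,q)$, and suppose $\mu_j\ge\tau$. The total mass
$\bar\mu=\sum_l\mu_l$ is at most $b$, so $\mu_j/\bar\mu\ge1/\nu>1/(m+1)$. Some $i\in[m]$
therefore satisfies
\[
\sum_{l<j}\mu_l-\beta_i\bar\mu\ <\ 0\ <\ \sum_{l\le j}\mu_l-\beta_i\bar\mu .
\]
The outer terms are the left and right derivatives at $j$ of the convex function
$u_i\mapsto\sum_l\mu_l\varrho_{\beta_i}(l-u_i)$. Hence $u_i=j$.

Every output in $A(u)$ is thus a subset of $J=\{u_1,\dots,u_m\}\cap[k]$. By
\eqref{eq:threshold}, $E_{A(u)}$ lies in the span of the functions $1(j\in y)$, $j\in J$. So
$\rk(A(u))\le m$ and $\lrk(L)\le2m$. For abstention we also have
$\lrk(L)\le\rk(\calZ)=k-1$. The inequality $\CC(L)\le\lrk(L)$ is Thm.~\ref{th:main}.

\emph{Lower bound.} We use the configuration of the topological Radon theorem \cite{radon}.
Let $D\ge0$ satisfy $D+2\le\min\{k,2\lceil\nu\rceil-1\}$. By radial projection, identify
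$\mathbb S^D$ with
\[
\Big\{x\in\R^{D+2}:\ \sum_jx_j=0,\ \|x\|_1=2\Big\},
\]
and pad $x$ with zeros to a vector of $\R^k$. Its positive part $x^+$ is a probability
vector.

There is a continuous map $x\mapsto q(x)$ with marginals $\mu_j(x)=\min\{1,bx_j^+\}$. For
abstention, take $q(x)=x^+$. In the multilabel case, $\mu(x)$ lies in the polytope
$\{\mu\in[0,1]^k:\sum_j\mu_j\le b\}$, whose vertices are the indicator vectors of the
elements of $\calY$. Triangulate this polytope without adding vertices, and let $q(x)$ be the
barycentric coordinates of $\mu(x)$.

The vectors $x^+$ and $(-x)^+$ have disjoint supports, so the only possible common optimal
output of $q(x)$ and $q(-x)$ is $\varnothing$. One of the two supports, say that of $x^+$, has
at most $\lfloor(D+2)/2\rfloor\le\lceil\nu\rceil-1<\nu$ elements. Then some $x_j>1/\nu$, so
$\mu_j(x)>\tau$ and $\varnothing$ is not optimal for $q(x)$. Thm.~\ref{th:bu} gives
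$\CC(L)\ge D+1$, and the largest admissible $D$ gives the stated bound.
\end{proof}

The last two terms of the surrogate in Prop.~\ref{prop:explicit} are a smoothed form of the
loss of $\nu$-support vector regression \cite{nusvr}. The first term holds $u$ near the
median.

\begin{proof}[Proof of Prop.~\ref{prop:explicit}]
Convexity of $\Phi$ gives $0\le\Phi'\le1$ and $\Phi(x)\ge\max\{x,0\}$. So $S$ is convex,
nonnegative and $C^\infty$. The function $\omega_y$ is $1$-Lipschitz. It equals $|u-8y|$ when
$|u-8y|\ge1$, and is at most $1$ otherwise.

If $|u-8j|\le2$, then $\omega_j(u)\le2$ and $\omega_y(u)\ge6$ for $y\ne j$. Since
$\partial_ws=\alpha-\sum_yq_y\Phi'(\omega_y(u)-w)$, we get for such $u$
\begin{equation}\label{eq:slope}
\partial_ws\le q_j-(1-\alpha)\ \text{ if }w\le5,\qquad
\partial_ws\ge q_j-(1-\alpha)\ \text{ if }w\ge3 .
\end{equation}
We check that $\delta s\ge\delta\ell$ in all cases.

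Suppose first that $q_j<1-\alpha$ for all $j$, so that $\bot$ is optimal. If a class $j$ is
predicted, then $\delta\ell=1-\alpha-q_j$. By \eqref{eq:slope}, increasing $w$ by $1$ lowers
$s$ by at least this amount.

Suppose next that $q_j\ge1-\alpha$, so that $j$ is optimal. If $|u-8j|>2$, move $u$ by $1$
towards $8j$. This lowers $\E_q\omega_Y(u)$ by at least $1-2\alpha$, and raises the second
term of $s$ by at most $1$. Hence $\delta s\ge1\ge\delta\ell$. If $|u-8j|\le2$ and $w\le4$,
the prediction is $j$ and $\delta\ell=0$. If $|u-8j|\le2$ and $w>4$, the prediction is $\bot$
and $\delta\ell=q_j-(1-\alpha)$. By \eqref{eq:slope}, decreasing $w$ by $1$ lowers $s$ by at
least this amount.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:embed}]
A finite set $X\subset\R^D$ is antipodal if, for all distinct $x,x'\in X$, some linear form
that is not constant on $X$ is minimized over $X$ at $x$ and maximized at $x'$. Danzer and
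Gr\"unbaum \cite{dg} proved that such a set has at most $2^D$ points.

Let $P$ embed the loss in $\R^D$, and let $i\ne j$ be classes. The class $i$ is optimal for
the uniform distribution on $\{i,j\}$, so $v_i$ minimizes $P(\cdot,i)+P(\cdot,j)$. Hence
there is a subgradient $g$ of $P(\cdot,i)$ at $v_i$ such that $-g$ is a subgradient of
$P(\cdot,j)$ at $v_i$. For every class $l$, the two subgradient inequalities give
\[
0\ \le\ 1-L(l,j)\ \le\ \langle g,v_l-v_i\rangle\ \le\ L(l,i)\ \le\ 1 .
\]
The middle term is $0$ for $l=i$ and $1$ for $l=j$. So $\{v_1,\dots,v_k\}$ is antipodal, and
$k\le2^D$. On the other hand, $\CC(L)\le4$ by Thm.~\ref{th:abstain}.
\end{proof}

\section{Hierarchical Classification}\label{app:tree}

\begin{proof}[Proof of Thm.~\ref{th:tree}]
By Cor.~\ref{cor:poly}, it suffices to construct a Fisher consistent coercive polyhedral loss
on $\R^4$. We may assume that the tree has $k\ge2$ nodes. Root it and number the nodes in
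depth-first preorder, so that the subtree $\calT_z$ rooted at $z$ is an interval of integers.
Let $\dep(z)$ be the distance from $z$ to the root, and let $H=\max_z\dep(z)$. Write
$z\wedge y$ for the lowest common ancestor. Every node counts as its own ancestor.

\emph{Step 1: optimal outputs.} We recall the description given in \cite{hierarchy}. Moving
from the parent of $z$ to $z$ changes $\ell(\cdot,q)$ by the edge length times
$1-2q(\calT_z)$. The nodes with $q(\calT_z)>1/2$ form a path from the root, which ends at a
node $z^\star$. It follows that every $z\in\calT_{z^\star}$ with $q(\calT_z)\ge1/2$ is
optimal.

\emph{Step 2: the loss.} For $j\in[k]$ and $w\in[0,H]$, let
\[
T_j(w,y)=\dep(y)+w-2\min\{w,\dep(j\wedge y)\}\ \in[0,2H].
\]
Put $\Lambda=3H$ and $\lambda=25\Lambda k$. For $i=1,2$ and $(u,w)\in[1,k]\times[0,H]$, define
\[
P_i((u,w),y)=\lambda\varrho_{i/3}(y-u)
+\max_{j\in[k]}\big\{\Lambda(2uj-j^2)+T_j(w,y)\big\},
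\]
with the quantile loss $\varrho_\beta$ of Appendix~\ref{app:threshold}. These formulas are
polyhedral on $\R^2$. Let $P$ be $P_1((u_1,w_1),y)+P_2((u_2,w_2),y)$ plus a multiple of the
$\ell_1$ distance to the product of the two boxes. If this multiple exceeds the Lipschitz
constants, then $P$ is coercive. Moreover, at any minimizer of $P(\cdot,q)$, each pair
$(u_i,w_i)$ minimizes $P_i(\cdot,q)$ on its box.

Let $c(u)=\lfloor u\rfloor\wedge\lceil u\rceil$. The \emph{candidate} of $(u,w)$ is the
deepest ancestor of $c(u)$ whose depth is at most $w$. The decoding $d_0$ returns the deeper
of the two candidates, with ties broken arbitrarily. It is arbitrary outside the boxes.

\emph{Step 3: the candidates.} If $j\notin\{\lfloor u\rfloor,\lceil u\rceil\}$, then
$(u-j)^2\ge1$, while the integer nearest to $u$ has $(u-j)^2\le1/4$. Since
$\frac34\Lambda>2H$, the maximum in $P_i$ is attained at $\lfloor u\rfloor$ or
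$\lceil u\rceil$. For $w\le\dep(c(u))$, both $T_{\lfloor u\rfloor}(w,y)$ and
$T_{\lceil u\rceil}(w,y)$ equal $T_{c(u)}(w,y)$. Hence, if $z$ is an ancestor of $c(u)$ other
than the root, the function $w\mapsto P_i((u,w),q)$ has slope $1-2q(\calT_z)$ between the
depth of the parent of $z$ and the depth of $z$.

Let $(u,w)$ minimize $P_i(\cdot,q)$. The convex function just considered is nonincreasing on
$[0,w]$ and nondecreasing on $[w,H]$. This has two consequences.
\begin{itemize}
\item[(a)] The candidate $z$ satisfies $q(\calT_z)\ge1/2$.
\item[(b)] If $c(u)\in\calT_{z^\star}$, then $w\ge\dep(z^\star)$, and so the candidate lies in
$\calT_{z^\star}$.
\end{itemize}

\emph{Step 4: one of the two quantiles finds $\calT_{z^\star}$.} Write
$\calT_{z^\star}=\{e,\dots,e'\}$. The interval
\[
\big[\,q(Y<e)+\tfrac1{12},\ \ q(Y\le e')-\tfrac1{12}\,\big]
\]
lies in $(0,1)$ and has length greater than $1/3$. So it contains $i/3$ for some
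$i\in\{1,2\}$. For this $i$, the function $u\mapsto\E_q\varrho_{i/3}(Y-u)$ has slope at most
$-1/12$ to the left of $e$, and at least $1/12$ to the right of $e'$. The maximum in $P_i$ is
$2\Lambda k$-Lipschitz in $u$, and $\lambda/12>2\Lambda k$. Therefore $u_i\in[e,e']$, and
$c(u_i)\in\calT_{z^\star}$.

By (b), one candidate lies in $\calT_{z^\star}$, so the decoded node $z$ has
$\dep(z)\ge\dep(z^\star)$. By (a), $q(\calT_z)+q(\calT_{z^\star})>1$, so the two subtrees
intersect. Hence $z\in\calT_{z^\star}$ and $q(\calT_z)\ge1/2$, and $z$ is optimal by Step~1.
\end{proof}

\end{document}
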